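# Near-optimal concentration inequalities and confidence regions for the IDS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how accurately the integrated density of states (IDS) of a random Schrödinger operator on $\mathbb Z^d$ can be recovered, uniformly in the energy, from a cube of side $n$. For $d\ge3$ and stationary potentials with a finite range of dependence, Kämper, Schumacher, Schwarzenberger and Veselić showed that the normalized eigenvalue counting function has error $O(n^{-1/2})$ with high probability. Under the same assumptions we obtain $O((\log n)^{1/d}/n)$, with explicit constants. The logarithm disappears at a fixed energy, after averaging at least $2\log n$ independent samples, or under a Gaussian concentration hypothesis. Once the admitted range of dependence exceeds a constant depending on $d\geq 3$, no estimator improves on the order $1/n$ uniformly over the class. For i.i.d. potentials, by contrast, an estimator computed from the potential values attains the optimal order $n^{-d/2}$ in every dimension.

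## 1 Introduction

The integrated density of states of a disordered system gives the number of energy levels per unit volume below a given energy. For $H_\omega=-\Delta+V_\omega$ on $\ell^2(\mathbb Z^d)$ with a stationary potential it is
$$N(E)=\mathbb E\,\langle\delta_0,\mathbf 1_{(-\infty,E]}(H_\omega)\,\delta_0\rangle .$$
For ergodic potentials the Pastur–Shubin formula identifies $N$ with the limit of the normalized eigenvalue counting functions of growing cubes [PF]. For many lattice models this convergence is uniform in $E$; see [LMV, SSV].

Kämper, Schumacher, Schwarzenberger and Veselić [KSSV] turned uniform convergence into confidence regions that do not depend on the law of the potential. For $d\ge3$ and potentials with a finite range of dependence, a cube of side $n$ gives them a region of width $O(n^{-1/2})$. They name this order as the main obstacle to further progress. Two questions remain.

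- *How accurate is the eigenvalue counting function under their assumptions?*
- *Can another use of the same data do better?*

For $d\ge3$ we show that the error is of order $1/n$, up to a factor $(\log n)^{1/d}$. We also show that no estimator beats $1/n$ over the whole class when a sufficiently large range of dependence is admitted. The reason is that two such potentials can have exactly the same law on the cube while their IDS differ by $c/n$.

For independent potentials the second question has a different answer, which we state first. Write $N_\mu$ for the IDS of an i.i.d. potential with single-site law $\mu$.

**Theorem 1.** *Let $d\ge1$, $\alpha\in(0,1)$ and $\beta\in(0,1/2)$. Suppose that $m$ values of an i.i.d. potential are observed, and let $\hat\mu$ be their empirical distribution.*

*(a) For every Borel probability measure $\mu$ on $\mathbb R$,*
$$\mathbb P\big(\|N_{\hat\mu}-N_\mu\|_\infty>\beta\big)\le 2e^{-2m\beta^2}.$$

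*(b) If an estimator $T$ based on these values satisfies $\mathbb P(\|T-N_\mu\|_\infty>\beta)\le\alpha$ for all compactly supported $\mu$, then*
$$m\ge(1-4\beta^2)\,\frac{\log(1/(4\alpha))}{4\beta^2}.$$

Thus one cube of side $n$ yields the region $\{F:\|F-N_{\hat\mu}\|_\infty\le\beta\}$, with coverage at least $1-\alpha$, as soon as
$$n^d\ge\frac{\log(2/\alpha)}{2\beta^2}.$$
As $\alpha,\beta\to0$, this volume is within a factor $2+o(1)$ of the best possible.

For comparison, take $d=3$ and $\alpha=\beta=0.05$. The first theorem of [KSSV] requires a side length above $10^{14}$. With the same estimator as theirs, Proposition 4 below requires $n=240$. Theorem 1 requires $n=10$.

**Organisation of the paper.** Section 2 describes the model. Section 3 states the general results and discusses their scope and proofs. Sections 4 and 5 contain the geometric and probabilistic estimates, and Section 6 constructs the two indistinguishable potentials. The main results are assembled in Section 7. Section 8 notes an extension and open questions.

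## 2 Notation, assumptions and basic properties

Let $\mathbb P$ be a probability measure on $\mathbb R^{\mathbb Z^d}$. We consider three conditions.

- **(M1) Stationarity.** $\mathbb P$ is invariant under lattice translations.
- **(M2) Finite range of dependence.** For an integer $r\ge1$, the restrictions of $\omega$ to finite sets at mutual $\ell^1$-distance greater than $r$ are independent.
- **(M3) Gaussian concentration.** For a constant $\kappa\ge1$, the bound
$$\mathbb E\,e^{\lambda(f-\mathbb Ef)}\le e^{\kappa\lambda^2|\Lambda|/8},\qquad\lambda\in\mathbb R,$$
holds whenever $\Lambda$ is finite and $f$ is a measurable function of $\omega_\Lambda$ that changes by at most $1$ when one coordinate is changed.

Conditions (M1) and (M2) are the assumptions of [KSSV]; their case $r=0$ is contained in $r=1$. We use (M3) only where it is stated. It holds with $\kappa=1$ for i.i.d. potentials [McD]; see [CCR] for Gibbs measures.

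The operator is
$$(H_\omega\psi)(x)=\sum_{y\sim x}\big(\psi(x)-\psi(y)\big)+\omega_x\psi(x).$$
For finite $\Lambda$, let $H_\omega^\Lambda$ be its compression to $\ell^2(\Lambda)$. The **eigenvalue counting function (evcf)** $N(\Lambda,\omega)(E)$ is the number of eigenvalues of $H^\Lambda_\omega$ in $(-\infty,E]$, with multiplicity. Put $\bar N(\Lambda,\omega)=N(\Lambda,\omega)/|\Lambda|$ and $\Lambda_n=\{0,\dots,n-1\}^d$. We often omit $\omega$ and $E$.

The evcf is a measurable function of $\omega_\Lambda$ and is covariant under translations. At every energy it has the following properties.

- **(A1) Interlacing.** If $U\subset\Lambda$, then $0\le N(\Lambda)-N(U)\le|\Lambda\setminus U|$.
- **(A2) Additivity.** If $U,U'$ are disjoint and no edge joins them, then $N(U\cup U')=N(U)+N(U')$.
- **(A3) Monotonicity.** If $\omega'\le\omega$ on $\Lambda$, then $N(\Lambda,\omega)\le N(\Lambda,\omega')$.

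Properties (A1) and (A3) follow from the min–max principle, and (A2) describes a direct sum. By (A1) with $U=\Lambda\setminus\{x\}$, changing $\omega_x$ changes $N(\Lambda)$ by at most $1$.

We use the Pastur–Shubin formula in its averaged form: under (M1), $\mathbb E\bar N(\Lambda_n)\to N$ at all continuity points of $N$. Indeed, decoupling $\Lambda_n$ from its complement is a perturbation of rank $O(n^{d-1})$, so the Stieltjes transforms converge.

The data are the restrictions to $\Lambda_n$ of $k\ge1$ independent potentials $\omega^1,\dots,\omega^k$ with law $\mathbb P$. An **estimator** assigns to the data a right-continuous function $T$, with each $T(E)$ measurable. The basic example is
$$\hat N_{n,k}=\frac1k\sum_{i=1}^k\bar N(\Lambda_n,\omega^i).$$
The results of [KSSV] concern $\hat N_{n,1}$.

## 3 Main results: upper and lower bounds for the approximation error

**Theorem 2.** *Let $d\ge3$ and assume (M1) and (M2). For all $n,k\ge1$ and $\beta\ge 8d(r+1)/n$,*
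$$\mathbb P\big(\|\hat N_{n,k}-N\|_\infty>\beta\big)\le\frac{16}{\beta}\exp\left(-k\Big(\frac{\beta n}{8d(r+1)}\Big)^{d}\right).$$
*For the error at one fixed energy, the prefactor $16/\beta$ can be replaced by $2$.*

In particular, for $n\ge2$, with probability at least $1-1/n$,
$$\|\bar N(\Lambda_n)-N\|_\infty\le 8d(r+1)\,\frac{(2\log n)^{1/d}}{n}.$$
If $k\ge2\log n$, then $\|\hat N_{n,k}-N\|_\infty\le8d(r+1)/n$ with the same probability.

The next theorem shows that the cube does not contain enough information to go below the order $1/n$.

**Theorem 3.** *Let $d\ge3$. There are constants $c>0$ and $r_0,\kappa_0\ge1$, depending only on $d$, with the following property. For every $n$ there are laws $\mathbb P^0,\mathbb P^1$ of potentials taking at most three values such that*

1. *both satisfy (M1), (M2) with $r=r_0$, and (M3) with $\kappa=\kappa_0$;*
2. *$\omega_{\Lambda_n}$ has the same distribution under $\mathbb P^0$ and $\mathbb P^1$;*
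3. *their IDS satisfy $\|N^0-N^1\|_\infty\ge c/n$.*

To match this bound exactly with a single sample, we record what the standard bounded-differences argument gives.

**Proposition 4.** *Let $d\ge1$ and assume (M1) and (M3). If $\beta\ge4d/n$, then*
$$\mathbb P\big(\|\hat N_{n,k}-N\|_\infty>\beta\big)\le\frac8\beta\exp\Big(-\frac{kn^d\beta^2}{2\kappa}\Big).$$

Given a class of laws and $k$, let $n_*$ be the least $n$ for which some estimator satisfies $\mathbb P(\|T-N\|_\infty>\beta)\le\alpha$ throughout the class.

**Corollary 5.** *Let $d\ge3$, $r\ge r_0$, $\kappa\ge\kappa_0$, $k\geq 1$ and $\alpha,\beta\in(0,1/8]$. Put*
$$\ell=\Big(\frac{\log(1/\alpha)}{k\beta^2}\Big)^{1/d}.$$
*With implied constants depending only on $d,r,\kappa$:*

1. *for i.i.d. potentials, $n_*\asymp\max\{1,\ell\}$;*
2. *for the class (M1), (M2), (M3), $n_*\asymp\max\{1/\beta,\ell\}$;*
3. *for the class (M1), (M2),*
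$$\frac1\beta\lesssim n_*\lesssim\frac1\beta\Big(1+\frac1k\log\frac1{\alpha\beta}\Big)^{1/d}.$$

*In the last two cases the upper bound is achieved by $\hat N_{n,k}$.*

**Remark 6 (Dimensions one and two).** Assume (M1) and (M2), and put $s_1=4\sqrt n$ and $s_2=\log_2(2n)$. For $d\in\{1,2\}$ and $u>0$,
$$\mathbb P\Big(\|\hat N_{n,k}-N\|_\infty>\frac{d(r+1)}n\,(1+us_d)\Big)\le2n\,e^{-2ku^2}.$$
One sample therefore gives the rates $(\log n/n)^{1/2}$ and $(\log n)^{3/2}/n$. The corresponding rates in [KSSV] are $n^{-1/4}$ and $n^{-1/3}$. By Theorem 1(b), our powers of $n$ are optimal.

**Remark 7 (Theorem 1 needs a different estimator).** For $\omega\equiv0$, the integral of $(E-2d)^2$ equals $2d(1-1/n)$ against $\bar N(\Lambda_n)$ and $2d$ against $N$. Both measures live on $[0,4d]$, so integration by parts gives $\|\bar N(\Lambda_n)-N\|_\infty\ge1/(4dn)$. For $d\ge3$, the evcf thus cannot reach the order $n^{-d/2}$.

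### 3.1 Discussion of the results and their limits

In [KSSV] an error of order $n^{-1/2}$ comes with a failure probability of order $\exp(-cn^{(d-2)/4})$. For $d\ge5$ and large $n$ the bound $\exp(-cn^{(d-1)/2})$ is also stated. At $\beta=8d(r+1)/\sqrt n$, Theorem 2 gives at most $\sqrt n\exp(-n^{d/2})$. It therefore improves the probability as well as the attainable accuracy.

That paper suggests averaging over quasi-periodic boundary conditions to reduce the geometric error. Every such average is an estimator in our sense. By Theorem 3, none has worst-case error $o(1/n)$ under (M1) and (M2) when $d\ge3$ and $r\ge r_0$, however many samples are used.

Several ingredients have precedents.

- Combining rank inequalities with bounded differences is standard in random matrix theory [GL], and we claim no new idea for Proposition 4.
- Dyadic decompositions of almost additive functionals are classical [St]. Su [Su] recently used a multiscale analysis of cutting errors to prove central limit theorems for planar models with independent input.
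- Quantitative continuity of $\mu\mapsto N_\mu$ was studied by Hislop and Marx [HM], and Shamis [Sh] proved contraction in the Wasserstein distance. Lemma 12 is a version for the Kolmogorov distance. It parallels an inequality of Bercovici and Voiculescu for free convolution [BV].
- Section 6 uses the colourings of Holroyd and Liggett [HL] and the passage from colourings to nets [HSW]. It also borrows the Landau gauge from the theory of magnetic operators, and the familiar fact that a parity constraint is invisible on a proper subset of the bits.

The results have limits. For one sample under (M1) and (M2) alone, a factor $(\log n)^{1/d}$ separates our bounds. In Theorem 3 the range $r_0$ is large, and the two laws, including the largest value of the potential, depend on $n$. The theorem therefore concerns uniformity over a class and does not exclude faster rates for a fixed law. Finally, Theorem 1 requires the potential values, and it saves data rather than computing time. One can evaluate $N_{\hat\mu}$ by filling a larger cube with values drawn from $\hat\mu$, with the error controlled by Proposition 4.

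### 3.2 Strategy of the proofs

The argument of [KSSV] cuts $\Lambda_n$ at a single scale and bounds the entire cutting error deterministically. We cut at all dyadic scales and keep the cutting errors as random variables. Errors belonging to the same scale are independent by (M2), so only the few largest scales need a deterministic bound. No product structure of $\mathbb P$ is required.

For Theorem 3 we build long lattice paths, called wires, surrounded by a high potential. A parity constraint decides whether a wire has the eigenvalue $2d$. We impose the constraint only on wires that do not fit into $\Lambda_n$. The main task is to produce such wires with density of order $1/n$ while keeping the range of dependence bounded independently of $n$.

## 4 Geometric estimates

**Lemma 8.** *Under (M1), $\|\mathbb E\bar N(\Lambda_n)-N\|_\infty\le d/n$.*

*Proof.* The cube $\Lambda_{m(n+1)}$ contains $m^d$ pairwise non-adjacent translates of $\Lambda_n$. They occupy the fraction $\vartheta=(n/(n+1))^d$ of its sites. By (A1), (A2) and (M1),
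$$\vartheta\,\mathbb E\bar N(\Lambda_n)\le\mathbb E\bar N(\Lambda_{m(n+1)})\le\vartheta\,\mathbb E\bar N(\Lambda_n)+1-\vartheta .$$
Let $m\to\infty$. The middle term may then be replaced by $N$, first at continuity points and then everywhere by right-continuity. Hence $|N-\mathbb E\bar N(\Lambda_n)|\le1-\vartheta\le d/n$. ∎

From now on put $a=d(r+1)/n$.

**Lemma 9.** *There are an integer $0\le j_*\le\log_2n$ and families $\mathcal Q_0,\dots,\mathcal Q_{j_*}$ of subcubes of $\Lambda_n$ with the following properties. The family $\mathcal Q_j$ consists of $2^{jd}$ cubes at mutual distance greater than $r$, and*
$$\bar N(\Lambda_n)=\sum_{j=0}^{j_*}2^{-jd}\sum_{Q\in\mathcal Q_j}X_Q .$$
*Here $X_Q(E)$ depends only on $\omega_Q$, and $0\le X_Q\le a2^j$ for $Q\in\mathcal Q_j$.*

*Proof.* Set $n_0=n$ and $n_{j+1}=\max\{0,\lfloor(n_j-r)/2\rfloor\}$. Let $j_*$ be the last index with $n_{j_*}\ge1$. Then $n_j\le n2^{-j}$ and $n_j-2n_{j+1}\le r+1$.

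Start with $\mathcal Q_0=\{\Lambda_n\}$. The children of $Q\in\mathcal Q_j$ are the $2^d$ cubes of side $n_{j+1}$ in its corners, and all these children form $\mathcal Q_{j+1}$. Cubes in $\mathcal Q_{j_*}$ have no children. Siblings are separated by at least $r$ lattice hyperplanes, which gives the claim about distances.

Put $D_Q=N(Q)-\sum_{Q'}N(Q')$, summing over the children of $Q$. By (A1) and (A2),
$$0\le D_Q\le n_j^d-(2n_{j+1})^d\le d(r+1)(n2^{-j})^{d-1}.$$
The sum of all $D_Q$ telescopes to $N(\Lambda_n)$. Take $X_Q=2^{jd}n^{-d}D_Q$. ∎

## 5 Probabilistic estimates

### 5.1 Concentration of the evcf

**Lemma 10.** *Assume (M1) and (M2), and put $\sigma_j=ak^{-1/2}2^{j(1-d/2)}$. Let $i\ge0$ be an integer, and let $\sigma>0$ satisfy $\sigma\ge\sum_{i\le j\le j_*}\sigma_j$. For all $E$, all $t>0$ and either sign,*
$$\mathbb P\big(\pm(\hat N_{n,k}-\mathbb E\hat N_{n,k})(E)>a(2^i-1)+t\big)\le e^{-2t^2/\sigma^2}.$$

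*Proof.* By Lemma 9 and (M2), the centred variable equals $\sum_jS_j$, where $S_j$ is the centred average of $k2^{jd}$ independent variables with values in $[0,a2^j]$. The terms with $j<i$ contribute at most $a(2^i-1)$ in absolute value. This settles the case $i>j_*$.

Hoeffding's lemma [Ho] states that a centred variable $Y$ with range of length $b$ satisfies $\mathbb Ee^{\lambda Y}\le e^{\lambda^2b^2/8}$. Hence $\mathbb Ee^{\lambda S_j}\le e^{\lambda^2\sigma_j^2/8}$. Put $\bar\sigma=\sum_{i\le j\le j_*}\sigma_j$. Hölder's inequality with exponents $\bar\sigma/\sigma_j$ gives
$$\mathbb E\exp\Big(\lambda\sum_{i\le j\le j_*}S_j\Big)\le\prod_{i\le j\le j_*}e^{\lambda^2\bar\sigma\sigma_j/8}\le e^{\lambda^2\sigma^2/8}.$$
Apply Markov's inequality with $\lambda=\pm4t/\sigma^2$. ∎

The usual quantile argument converts pointwise bounds into uniform ones.

**Lemma 11.** *Let $F$ be a distribution function and $\hat F$ a random one. Suppose that $t\geq 0$ and $\mathbb P(\pm(\hat F-F)(E)>t)\le p$ for all $E$ and either sign. Then for every $\varepsilon>0$,*
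$$\mathbb P(\|\hat F-F\|_\infty>t+\varepsilon)\le2p/\varepsilon .$$

*Proof.* By Fatou's lemma the hypothesis also holds for left limits. Let $M=\lceil1/\varepsilon\rceil$ and $E_i=\min\{E:F(E)\ge i/M\}$ for $0<i<M$. Put $E_0=-\infty$ and $E_M=\infty$. For $E_i\le E<E_{i+1}$, monotonicity gives
$$(\hat F-F)(E_i)-\tfrac1M\le(\hat F-F)(E)\le(\hat F-F)(E_{i+1}-)+\tfrac1M .$$
The difference $\hat F-F$ vanishes at $\pm\infty$. A union bound over $2(M-1)\le2/\varepsilon$ events finishes the proof. ∎

### 5.2 Dependence on the single-site law

**Lemma 12.** *If $\mu,\nu$ have distribution functions $F_\mu,F_\nu$, then*
$$\|N_\mu-N_\nu\|_\infty\le\|F_\mu-F_\nu\|_\infty .$$

*Proof.* Let $\varepsilon=\|F_\mu-F_\nu\|_\infty$. The quantile functions satisfy $F_\nu^{-1}(u-\varepsilon)\le F_\mu^{-1}(u)$ for $\varepsilon<u<1$. Take independent $U_x$, uniform on $(0,1)$, and set
$$\omega_x=F_\mu^{-1}(U_x),\qquad\omega'_x=F_\nu^{-1}\big((U_x-\varepsilon)\bmod1\big).$$
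These are i.i.d. potentials with laws $\mu$ and $\nu$. On $\Lambda_n$ we have $\omega'\le\omega$ outside $B=\{x\in\Lambda_n:U_x\le\varepsilon\}$. By (A1) and (A3),
$$N(\Lambda_n,\omega)\le N(\Lambda_n\setminus B,\omega)+|B|\le N(\Lambda_n\setminus B,\omega')+|B|\le N(\Lambda_n,\omega')+|B|.$$
Take expectations, divide by $n^d$, and let $n\to\infty$ using Lemma 8. This gives $N_\mu\le N_\nu+\varepsilon$. Now exchange $\mu$ and $\nu$. ∎

## 6 Two potentials that agree on a cube

Throughout this section $d\ge3$, and distances are Euclidean. An integer $R$, depending only on $d$, is fixed in Section 6.2. Put
$$q=R^{d-1},\qquad D=13Rn,\qquad p=\frac1{2qD}.$$

By [HL, Theorem 1], there is a stationary sequence $(Y_i)_{i\in\mathbb Z}$ with values in $\{1,2,3,4\}$ such that $Y_i\ne Y_{i+1}$, and such that $(Y_j)_{j\le i}$ is independent of $(Y_j)_{j\ge i+2}$ for all $i$. The last property is called 1-dependence.

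We use the following independent **inputs**.

- For each $v\in\mathbb Z^d$ with $0<|v|\le20R$, an independent copy of $(Y_i)$ along each coset of $\mathbb Zv$, as in [HL, Section 8]. Let $\chi(x)$ list all the values at $x$. Then $\chi$ is stationary, has finitely many colours, and $\chi(x)\ne\chi(y)$ for $0<|x-y|\le20R$.
- Independent variables $\theta(x)$, uniform on $\mathbb Z/q\mathbb Z$.
- Independent marks $\zeta(x)\in\{0,1\}$ with $\mathbb P(\zeta(x)=1)=p$.

The inputs on finite sets at mutual distance greater than $20R$ are independent.

A rule is **local** if it commutes with translations and inspects only a neighbourhood whose radius is bounded in terms of $d$ and $R$. All ties are broken lexicographically.

Consider a stationary family of weighted objects, each attached to a site. The **density** of the weights is the expected total weight attached to the origin. If the weights are nonnegative or absolutely integrable, redistributing them by a translation-equivariant rule preserves the density. This is the mass transport principle $\mathbb E\sum_yf(0,y)=\mathbb E\sum_yf(y,0)$, which on $\mathbb Z^d$ follows directly from stationarity.

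### 6.1 A sparse flow with a drift

Go through the colours of $\chi$ in order. Accept a site of the current colour if no site accepted earlier lies within distance $R$. The accepted sites form the **net**. Net points are more than $R$ apart, and every site $x$ has a nearest net point $\pi(x)$ within distance $R$. Both the net and $\pi$ are local functions of $\chi$.

A flow is an antisymmetric function on pairs of sites. Write $[x,y]$ for the unit flow from $x$ to $y$, with $[x,x]=0$. For a quadruple $t=(x^1,x^2,x^3,x^4)$ put
$$\partial t=[x^1,x^2]+[x^2,x^3]+[x^3,x^4]+[x^4,x^1].$$
For each cyclic permutation $(i,j,l)$ of $(1,2,3)$, consider the plaquettes $P_{ij}(x)=(x,x+e_i,x+e_i+e_j,x+e_j)$. Define
$$\phi(P_{ij}(x))=\theta(x-e_l)-\theta(x)+x_2\mathbf 1_{\{l=3\}}\ \in\mathbb Z/q\mathbb Z .$$
The field $\phi$ is stationary. Indeed, translating it by $z$ amounts to replacing $\theta(x)$ by $\theta(x+z)-z_2x_3$, and these variables are again independent and uniform.

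Summing over all these plaquettes, we have
$$\sum_P\phi(P)\,\partial P\equiv\sum_x[x,x+e_1]\pmod q. \tag{1}$$
To see this, note that $\theta(x)$ multiplies the sum of the boundaries of the six oriented faces of a unit cube, which is zero. In the remaining sum $\sum_xx_2\,\partial P_{12}(x)$, the edge $[y,y+e_1]$ has coefficient $y_2-(y_2-1)=1$, and $[y,y+e_2]$ has coefficient $0$.

**Lemma 13.** *There is an integer-valued, divergence-free flow $J$ on the net, given by a local function of $(\chi,\phi)$, such that*

1. *$J(u,v)=0$ if $|u-v|>3R$;*
2. *$\sum_v|J(u,v)|\le C_1$, where $C_1$ depends on $d$ but not on $R$;*
3. *the weights $J(u,v)_+\,(v_1-u_1)$ have density $1/q$.*

*Proof.* For a quadruple $t$ of net points, let $b(t)\in\{0,\dots,q-1\}$ represent $\sum_{P:\pi(P)=t}\phi(P)$, where $\pi$ acts on each entry. Define
$$J=\frac1q\Big(\sum_x[\pi(x),\pi(x+e_1)]-\sum_tb(t)\,\partial t\Big). \tag{2}$$
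Applying $\pi$ to (1) shows that $J$ is integer-valued. Both sums in (2) are divergence-free. Property 1 holds because neighbouring sites have images at distance at most $2R+1$.

The cell $\pi^{-1}(u)$ is the set of lattice points of a convex set and lies within distance $R$ of $u$. At most $(2R+1)^{d-1}\le3^{d-1}q$ lattice lines parallel to $e_1$ meet it. Each enters and leaves it once. Moreover, a quadruple with $b(t)\ne0$ has diameter at most $4R$. Since the net is $R$-separated, the number of such quadruples containing $u$ is bounded in terms of $d$. As $b(t)<q$, property 2 follows.

By antisymmetry and stationarity, the density in property 3 equals $\frac12\mathbb E\sum_vJ(0,v)v_1$, which is linear in $J$. By mass transport we may compute it from (2), assigning the weight $v_1-u_1$ to each term $[u,v]$. Each $\partial t$ has total weight zero. The first sum has density $\mathbb E(\pi(e_1)-\pi(0))_1$. This equals $1$, because $\pi(x)-x$ is stationary and bounded. ∎

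Draw $J(u,v)_+$ directed **arcs** from $u$ to $v$. At each net point $u$, order the incoming and the outgoing arcs by a local rule. Join the $i$-th incoming arc to the $i$-th outgoing arc at a **node** $(u,i)$.

Every node has one incoming and one outgoing arc. By antisymmetry there are no loops and no cycles of length two. The nodes thus form disjoint directed cycles and doubly infinite paths.

### 6.2 Embedding the paths in the lattice

**Lemma 14.** *If $R$ is large enough in terms of $d$, a local rule assigns distinct sites $y_s$ to the arcs $s$, and a lattice path $\Gamma_z$ to each node $z$, with the following properties.*

1. *If $s$ enters $z$ and $s'$ leaves it, then $\Gamma_z$ runs from $y_s$ to $y_{s'}$. It has at least eight edges and diameter at most $6R$.*
2. *Different paths $\Gamma_z$ meet only in the common endpoints $y_s$ of consecutive nodes.*
3. *Every lattice edge between two sites of $\bigcup_z\Gamma_z$ is an edge of some $\Gamma_z$.*

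*Proof.* We first put the nodes in general position. Treat the nodes $(u,i)$ in the order of $(\chi(u),i)$. This takes a bounded number of rounds, and different nodes in one round have net points more than $20R$ apart.

Place $(u,i)$ at a lattice site within distance $R$ of $u$. Require this site to have distance at least $\delta R$ from the affine hull of any one, two or three positions already chosen for nodes whose net points lie within $20R$ of $u$.

By Lemma 13, the number of these hulls is bounded in terms of $d$ alone. Since $d\ge3$, each lies in a hyperplane. It therefore excludes at most $(2\sqrt d\,\delta R+1)(2R+1)^{d-1}$ of the at least $(R/\sqrt d)^d$ available sites. A site can thus be chosen if $\delta=\delta(d)\in(0,1)$ is small and $R\ge1/\delta$. Put $\eta=\delta^3/50$ and fix $R\ge10\sqrt d/\eta$.

Represent each arc by the segment between the positions of its nodes. Its length lies in $[\delta R,5R]$. Consider two distinct segments.

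*No common node.* If the segments come within distance $R$, the four net points are pairwise within $13R$. The four positions then span a three-dimensional parallelepiped of volume at least $(\delta R)^3$. This volume is at most $25R^2$ times the distance between the segments. In all cases, therefore, that distance is at least $\eta R$.

*One common node.* The segments span a parallelogram of area at least $(\delta R)^2$, so the sine of their angle is at least $\delta^2/25$. The half of either segment away from the common node thus has distance at least $(\delta R/2)(\delta^2/25)=\eta R$ from the other segment.

Rounding coordinates along a segment $s$ gives a lattice path $\gamma_s$ that is monotone in each coordinate. Such a path is induced, meaning that only consecutive vertices are adjacent. Choose $y_s\in\gamma_s$ within $\sqrt d$ of the midpoint, so that the two resulting half-paths stay within $\sqrt d$ of the two halves of $s$.

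By the two cases above, half-paths attached to different nodes are at distance at least $\eta R-2\sqrt d\ge8$, unless they are the two halves of one $\gamma_s$. In that case they share only $y_s$, and every edge between them contains $y_s$. In particular, the sites $y_s$ of different arcs are at distance at least $8$.

For a node $z$ with arcs $s,s'$, let $\Gamma_z$ be a shortest lattice path from $y_s$ to $y_{s'}$ using only vertices of the two half-paths at $z$. A shortest path is induced, and its diameter is at most $5R+2\sqrt d\le6R$. All three assertions follow. ∎

We call the paths $\Gamma_z$ **pieces**. The first three interior vertices of a piece form its **switch**.

Delete from $\bigcup_z\Gamma_z$ every $y_s$ with $\zeta(y_s)=1$, and call the remaining set $G$. Almost surely all components of $G$ are finite. Each is either an uncut cycle or an induced path, which we call a **wire**.

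Let $h(z)=(y_{s'}-y_s)_1$ be the advance of the piece $\Gamma_z$ in the first coordinate. For a wire $w$, let $h(w)$ be the sum of the advances of its pieces. Call $w$ **long** if $h(w)>D$.

**Lemma 15.** *The density $\rho$ of long wires is at least $c_1/n$, where $c_1>0$ depends only on $d$.*

*Proof.* For a node $z=(u,i)$, write $h(z)=(y_{s'}-u)_1+(u-y_s)_1$. Regrouped by arcs, these terms give the weight $v_1-u_1$ to each arc from $u$ to $v$. By Lemma 13, the weights $h(z)$ have density $1/q$. They sum to zero on every cycle, so the weights $h(w)$ also have density $1/q$.

Each wire begins next to its own deleted site, so wires have density at most $p$. Wires that are not long therefore contribute at most $pD=1/(2q)$. Long wires contribute at least $1/(2q)$.

Let $L(w)$ be the number of pieces of $w$. Nodes have density at most $1$, because the sites $y_s$ are distinct. Given $(\chi,\phi)$, the expected number of pieces in the component of a given node is at most $1+2\sum_{i\ge1}(1-p)^i\le2/p$. By mass transport, the weights $L(w)^2$ have density at most $2/p$. Since $|h(w)|\le6RL(w)$, the weights $h(w)^2$ have density at most $72R^2/p$.

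The Cauchy–Schwarz inequality now gives
$$\frac1{4q^2}\le\rho\cdot\frac{72R^2}p .$$
As $p=1/(26qRn)$, the claim follows. ∎

### 6.3 The potentials

Fix $\tau\in\{0,1\}$. Given the inputs, assign independent fair bits $\xi_z$ to the pieces, and condition the bits of each long wire $w$ on
$$|w|+\sum_{z\in w}\xi_z\equiv\tau\pmod2. \tag{3}$$
Here $|w|$ is the number of sites of $w$, and the sum runs over its pieces. For a constant $W>1$, to be chosen below, put
$$\omega_x=\begin{cases}\xi_z&\text{if $x$ lies in the switch of $\Gamma_z$,}\\0&\text{if $x\in G$ lies in no switch,}\\W&\text{if }x\notin G.\end{cases}$$
Let $\mathbb P^\tau$ be the law of $\omega$, and $N^\tau$ its IDS.

**Lemma 16.** *The laws $\mathbb P^0,\mathbb P^1$ agree on $\Lambda_n$. They satisfy (M1), (M2) and (M3), with constants depending only on $d$.*

*Proof.* Stationarity follows from that of $(\chi,\phi,\zeta)$.

Say that a finite set $A$ **covers** a long wire if it meets every switch of that wire. Under a parity constraint, any proper subfamily of the bits remains independent and fair. Hence, given the inputs, the bits of the switches meeting $A$ are uniformly distributed, subject only to (3) for the wires covered by $A$.

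*Agreement.* Sites in the first and last switches of a long wire differ in their first coordinate by more than $D-12R\ge n$. So $\Lambda_n$ covers no wire, and the law of $\omega_{\Lambda_n}$ does not depend on $\tau$.

*Condition (M2).* The conditional law of $\omega_A$ is determined by the pieces meeting $A$ and the marks at their endpoints, because these identify all covered wires. It is thus a function of the inputs within distance $r_1=r_1(d)$ of $A$.

Suppose that $A_1,\dots,A_l$ have mutual distances greater than $2r_1+20R$. Two consecutive switches together have diameter at most $12R$. So no switch meets two of the sets, and a wire covered by their union is covered by one of them. The restrictions $\omega_{A_i}$ are therefore conditionally independent given the inputs. Their conditional laws depend on independent families of inputs, so they are independent.

*Condition (M3).* In this step $C$ denotes constants depending only on $d$. Add an independent fair bit at each site to the inputs. We can sample $\omega_A$ as follows. Give each switch meeting $A$ the bit at its first site. Then, on each covered wire, correct the bit of the first switch so that (3) holds.

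This expresses $\omega_A$ as a function of $m\le C|A|$ finite-valued input variables. List them as $Z_1,\dots,Z_m$, taking the colouring variables coset by coset in their natural order. The sequence $(Z_i)$ is 1-dependent.

Compare two possible lists that differ in $j$ entries. By locality, all but $Cj$ of the pieces meeting $A$ occur in both outcomes, with the same direction, end marks and uncorrected bit. A covered wire containing no exceptional piece also occurs in both outcomes and receives the same correction. Each exceptional piece lies on at most one wire, and each correction affects three sites. So the two outcomes differ at no more than $Cj$ sites.

Let $f$ be as in (M3), with $\Lambda=A$. Then $f(\omega_A)=g(Z)$, where $g$ is $C$-Lipschitz for the Hamming distance $d_H$ on possible lists. Extend $g$ to all lists by $g(y)=\min_{y'}\{g(y')+Cd_H(y,y')\}$, with $y'$ ranging over the possible ones.

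Let $g_i$ be $g$ with the entries $i$ and $i+1$ (if present) frozen at fixed values. Then $|g-g_i|\le2C$. By 1-dependence,
$$\mathbb E[g_i\mid Z_1,\dots,Z_i]=\mathbb E[g_i\mid Z_1,\dots,Z_{i-1}].$$
The Doob martingale of $g(Z)$ therefore has increments bounded by $4C$. Applying Hoeffding's lemma conditionally to each increment gives $\mathbb Ee^{\lambda(f-\mathbb Ef)}\le e^{8C^2\lambda^2m}$. This is (M3). ∎

**Lemma 17.** *If $W$ is large enough, then $\|N^0-N^1\|_\infty\ge\rho/4$.*

*Proof.* On a wire $w$, the equation $H^w_\omega\psi=2d\,\psi$ reads $\psi_{i+1}=\omega_i\psi_i-\psi_{i-1}$, with $\psi_0=\psi_{|w|+1}=0$. The transfer matrices
$$T_v=\begin{pmatrix}v&-1\\1&0\end{pmatrix}$$
satisfy $T_0^2=T_1^3=-I$. Their product along $w$ is therefore $\pm T_0^{\,|w|-3\sum_{z\in w}\xi_z}$. Its upper left entry vanishes exactly when the exponent is odd.

By (3), $2d$ is a simple eigenvalue of every long wire if $\tau=1$, and an eigenvalue of none if $\tau=0$. On the other components of $G$, the law of the potential does not depend on $\tau$.

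Let $K_x$ be the component of $x$ in $G$, and put
$$F^\tau(E)=\mathbb E^\tau\big[\mathbf 1_{\{0\in G\}}\bar N(K_0)(E)\big].$$
This function is right-continuous and does not depend on $W$. By mass transport it is the density of the weights $N(K)(E)$ of the components $K$. Hence $F^1-F^0$ has a jump of size $\rho$ at $2d$. We may therefore fix $E$ with $|F^1(E)-F^0(E)|\ge\rho/3$.

The block of $H^{\Lambda}_\omega$ coupling $\Lambda\cap G$ to $\Lambda\setminus G$ has norm at most $2d$, and $-\Delta\geq0$. So for $\varepsilon>0$,
$$H_\omega^\Lambda\ge(H_\omega^{\Lambda\cap G}-\varepsilon)\oplus(W-4d^2/\varepsilon).$$
If $W>E+4d^2/\varepsilon$, this and (A1) give
$$N(\Lambda\cap G)(E)\le N(\Lambda)(E)\le N(\Lambda\cap G)(E+\varepsilon).$$

Take $\Lambda=\Lambda_m$. The quantities $N(\Lambda_m\cap G)$ and $\sum_{x\in\Lambda_m\cap G}\bar N(K_x)$ differ by at most the number of $x\in\Lambda_m\cap G$ with $K_x\not\subset\Lambda_m$. This number has expectation $o(m^d)$, since the components are finite. Taking expectations and using Lemma 8, we obtain
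$$F^\tau(E)\le N^\tau(E)\le F^\tau(E+\varepsilon).$$
By right-continuity, $N^\tau(E)\to F^\tau(E)$ as $W\to\infty$, for both values of $\tau$. ∎

## 7 Proofs of the main results

*Proof of Theorem 2.* Put $u=\beta/(8a)\ge1$, and choose $i\geq0$ with $u\le2^i<2u$. Since $d\ge3$,
$$\sum_{j\ge i}\sigma_j\le\frac{\sigma_i}{1-2^{-1/2}}\le\frac72\,\sigma_i .$$
Apply Lemma 10 with $\sigma=\frac72\sigma_i$ and $t=\frac52a2^i$. Then $2t^2/\sigma^2=\frac{50}{49}k2^{id}\ge ku^d$. By Lemma 8 the bias is at most $a$, and $a+a(2^i-1)+t\le7au$. Hence, for every $E$ and either sign,
$$\mathbb P\big(\pm(\hat N_{n,k}-N)(E)>7\beta/8\big)\le e^{-ku^d}.$$
This proves the statement at a fixed energy. Lemma 11 with $\varepsilon=\beta/8$ gives the uniform one. ∎

*Proof of Remark 6.* Since $2^{j_*}\le n$, we may use Lemma 10 with $i=0$, $\sigma=as_d/\sqrt k$ and $t=aus_d$. The bias is at most $a/2$. Apply Lemma 11 with $\varepsilon=a/2$, and note that $4/a\le2n$. ∎

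*Proof of Theorem 3.* Combine Lemmas 15, 16 and 17, and take $c=c_1/4$. ∎

*Proof of Proposition 4.* By (A1), condition (M3) applies to $N(\Lambda_n)(E)$. For $k$ independent samples, Markov's inequality gives
$$\mathbb P\big(\pm(\hat N_{n,k}-\mathbb E\hat N_{n,k})(E)>\beta/2\big)\le e^{-kn^d\beta^2/(2\kappa)}.$$
The bias is at most $\beta/4$ by Lemma 8. Apply Lemma 11 with $\varepsilon=\beta/4$. ∎

*Proof of Theorem 1.* (a) Massart's form of the Dvoretzky–Kiefer–Wolfowitz inequality [Ma] states that
$$\mathbb P(\|F_{\hat\mu}-F_\mu\|_\infty>\beta)\le2e^{-2m\beta^2}$$
for all $\mu$, $m$ and $\beta>0$. Apply Lemma 12 with $\nu=\hat\mu$.

(b) Let $\beta<\gamma<1/2$ and $\mu_\pm=(\frac12\pm\gamma)\delta_0+(\frac12\mp\gamma)\delta_{5d}$. Since $0\le-\Delta\le4d$, the number $N(\Lambda)(4d)$ counts the zeros of the potential in $\Lambda$. Thus $N_{\mu_\pm}(4d)=\frac12\pm\gamma$, and $T$ cannot be within $\beta$ of both IDS.

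Let $p_\pm$ be the two probability mass functions of the data. The last observation and the Cauchy–Schwarz inequality give
$$2\alpha\ge\sum\min(p_+,p_-)\ge\frac12\Big(\sum\sqrt{p_+p_-}\Big)^2=\frac12(1-4\gamma^2)^m .$$
Let $\gamma\downarrow\beta$ and use $-\log(1-x)\le x/(1-x)$. ∎

*Proof of Corollary 5.* All three classes contain the i.i.d. laws. Theorem 1(b), with $m=kn^d$, therefore gives $n_*\gtrsim\ell$ for each. Together with Theorem 1(a), this proves the first assertion.

The other two classes contain the laws of Theorem 3. If $2\beta<c/n$, the events $\{\|T-N^\tau\|_\infty\le\beta\}$, $\tau=0,1$, are disjoint. The data have the same distribution under both laws, so one of these events has probability at most $1/2$. Hence $n_*\ge c/(2\beta)$.

For the upper bound in the second assertion, let $n\ge C\max\{1/\beta,\ell\}$ with $C\geq 4d$. Since $d\ge3$,
$$kn^d\beta^2\ge C^3\max\{1/\beta,\log(1/\alpha)\}.$$
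For large $C=C(d,\kappa)$ this exceeds $2\kappa\log(8/(\alpha\beta))$, and Proposition 4 applies.

Finally, the bound in Theorem 2 applies and is at most $\alpha$ once
$$n\ge\frac{8d(r+1)}\beta\max\Big\{1,\Big(\frac1k\log\frac{16}{\alpha\beta}\Big)^{1/d}\Big\}.$$
This gives the third assertion. ∎

## 8 Extensions and open questions

The upper bounds use the operator only through (A1)–(A3), translation covariance and the Pastur–Shubin formula. Theorem 1(a), Theorem 2, Proposition 4 and Remark 6 therefore hold with the same constants when $-\Delta$ is replaced by any translation-invariant self-adjoint nearest-neighbour operator.

We do not know whether the factor $(\log n)^{1/d}$ is needed for a single sample under (M1) and (M2) alone. We also leave open whether Theorem 3 holds with $r_0=1$, or with potentials bounded independently of $n$.

## References

[BV] H. Bercovici, D. Voiculescu, Free convolution of measures with unbounded support, *Indiana Univ. Math. J.* 42 (1993).

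[CCR] J.-R. Chazottes, P. Collet, F. Redig, On concentration inequalities and their applications for Gibbs measures in lattice systems, *J. Stat. Phys.* 169 (2017).

[GL] A. Guntuboyina, H. Leeb, Concentration of the spectral measure of large Wishart matrices with dependent entries, *Electron. Commun. Probab.* 14 (2009).

[HL] A. E. Holroyd, T. M. Liggett, Finitely dependent coloring, *Forum Math. Pi* 4 (2016); arXiv:1403.2448.

[HM] P. D. Hislop, C. A. Marx, Dependence of the density of states on the probability distribution for discrete random Schrödinger operators, arXiv:1804.02444.

[Ho] W. Hoeffding, Probability inequalities for sums of bounded random variables, *J. Amer. Statist. Assoc.* 58 (1963).

[HSW] A. E. Holroyd, O. Schramm, D. B. Wilson, Finitary coloring, *Ann. Probab.* 45 (2017).

[KSSV] M. Kämper, C. Schumacher, F. Schwarzenberger, I. Veselić, Quantitative concentration inequalities for the uniform approximation of the IDS, arXiv:2602.18214.

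[LMV] D. Lenz, P. Müller, I. Veselić, Uniform existence of the integrated density of states for models on $\mathbb Z^d$, *Positivity* 12 (2008).

[Ma] P. Massart, The tight constant in the Dvoretzky–Kiefer–Wolfowitz inequality, *Ann. Probab.* 18 (1990).

[McD] C. McDiarmid, On the method of bounded differences, in *Surveys in Combinatorics*, Cambridge University Press, 1989.

[PF] L. Pastur, A. Figotin, *Spectra of Random and Almost-Periodic Operators*, Springer, 1992.

[Sh] M. Shamis, On the continuity of the integrated density of states in the disorder, arXiv:1903.12222.

[SSV] C. Schumacher, F. Schwarzenberger, I. Veselić, A Glivenko–Cantelli theorem for almost additive functions on lattices, *Stochastic Process. Appl.* 127 (2017).

[St] J. M. Steele, *Probability Theory and Combinatorial Optimization*, SIAM, 1997.

[Su] Z.-Y. Su, A boundary comparison method for Gaussian fluctuations in planar Euclidean optimization, arXiv:2611.31241.
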